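# Spectral Learning of Latent Effect Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment may help some individuals and harm others, depending on a hidden state that is seen only through noisy proxies. Existing finite-sample guarantees for learning the distribution of these latent effects require finitely many hidden states. This paper treats a continuous state of any dimension, with two unknown proxy channels and one outcome per individual. We first give a polynomial-time spectral method, based on response-weighted moments, whose Wasserstein error is
$$n^{-s/(2\beta+d+(2-\alpha)s)}$$
up to logarithmic factors. Here $d$ is the latent dimension, $s\le1$ the smoothness, $\beta$ the total ill-posedness of the proxies, and $\alpha\in[0,1]$ an anti-concentration exponent of the effect. We then prove that this exponent is minimax optimal whenever each proxy has ill-posedness greater than $d$, apart from the single case $d=s=\alpha=1$. The lower bound holds even for randomized treatments. It hides the target in a product of random rotations, each of which is partly visible in the data.

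## 1 Introduction

Latent variable models describe a population through a hidden state $H$, such as health or ability. When a treatment is involved, its mean effect $U$ at state $H$ is itself a hidden variable. The law of $U$ shows whether a small average effect conceals large gains and large harms. Without a treatment, the analogous object is the law of the latent risk $\mathbb E[Y\mid H]$.

Spectral methods recover such laws when the latent structure is finite. For supervised topic models, Ren, Wang and Zhu [1] weight a word co-occurrence moment by the response. After normalization by the unweighted moment, its eigenvalues are proportional to the regression coefficients. Their power update reads the coefficients from quadratic forms, so repeated values cause no difficulty. For treatment effects with finitely many latent classes, moment and spectral methods appear in [3, 4].

For a continuous state, Deaner [6] studies identification of the law of $U$. To our knowledge, no convergence rate is known. Three difficulties arise. The moments have infinite rank, and there are no eigenvalue gaps. Also, a scalar mean response generally does not separate the states of a multivariate $H$, so methods that first recover the whole latent model do not apply.

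In this paper, we determine the minimax exponent. Our algorithm keeps the response-weighted moment and replaces the power update by a bilinear form of a resolvent. It never estimates an individual eigenvector. The analysis allows the sampling noise to be polynomially larger, in operator norm, than the final error.

We further show that the exponent cannot be improved. Although the target is a distribution on the line, its rate depends on the full latent dimension and on the ill-posedness of both proxies. The same is true of the single number $\mathbb E\max(U,0)$.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

Comparing a weighted moment with an unweighted one is a standard route to finite multi-view mixtures [2], including those with nonparametric components [9, 10]. Mazaheri, Squires and Uhler [3] use proxies to recover the moments of a finitely supported effect law. The closest work is that of Virk, Mazaheri and Wu [4]. They express this law as the spectral measure of a difference of two observable matrices and prove finite-sample guarantees. Our matrix $\widehat B$ is a sieve version of that difference. Saha, Bates and Shah [5] treat categorical confounders by mixture learning. All of these results assume finitely many classes.

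For continuous confounders, proximal methods identify average effects [8]. Deaner [6], building on Hu and Schennach [7], considers the effect law when a third variable separates the latent states. Our independence restrictions follow from those of his outcome-proxy setting, and we need no separation. Our measure of ill-posedness follows the sieve literature on instrumental variables [11].

Several tools come from elsewhere. The weighted perturbation argument is of Birman–Schwinger type. Moment matching for nonsmooth functionals goes back to [12], and Chebyshev nodes and cycles give hard instances for spectrum estimation in [13, 14]. Masking the factors of a group product is Kilian's randomization [15]. Connections between transport inequalities and information contraction are discussed in [16]. Our contributions are the upper bound for a continuous state and a construction that combines these tools to match it.

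## 3 Preliminaries

### 3.1 The proxy model

We observe $n$ independent copies of $(X,Z,T,Y)$, with proxies $X,Z$, treatment $T\in\{0,1\}$ and outcome $Y\in[0,1]$. The hidden state $H$ lies in an arbitrary probability space, and
$$X\perp (Z,T,Y)\mid H,\qquad \mathbb E[Y\mid H,T,Z]=\eta_T(H), \tag{1}$$
where $\eta_0,\eta_1$ take values in $[0,1]$. Treatment may depend on both $H$ and $Z$.

The target is the law $\nu$ of $U=\eta_1(H)-\eta_0(H)$. When $H$ accounts for all confounding, $U$ is the mean causal effect at $H$. The loss is the Wasserstein distance $\mathsf W_1$, which equals the $L^1$ distance between distribution functions.

### 3.2 Features and regularity

Fix known orthonormal systems $(\varphi_j)_{j\ge1}$ and $(\psi_j)_{j\ge1}$ for reference probability measures on the two proxy spaces. We require $\varphi_1=\psi_1=1$ and $\sum_{j\le k}(\varphi_j(x)^2+\psi_j(z)^2)=O(k)$ uniformly. Trigonometric and wavelet bases qualify.

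Fix positive integers $d,L$ and parameters $\beta_X,\beta_Z\ge0$, $s\in(0,1]$, $\alpha\in[0,1]$. Put $\beta=\beta_X+\beta_Z$. For a resolution $J\in\{1,2,4,\dots\}$, let $k=J^d$ and
$$\mathbf x=(j^{\beta_X/d}\varphi_j(X))_{j\le k},\qquad \mathbf z=(j^{\beta_Z/d}\psi_j(Z))_{j\le Lk},$$
$$\mathbf g=\mathbb E[\mathbf x\mid H],\qquad \tilde{\mathbf g}_t=\mathbb E[1_{T=t}\,\mathbf z\mid H].$$
Let $V_J\subset L^2(H)$ be the span of the coordinates of $\mathbf g$. It contains the constants.

**Definition 1.** The class $\mathcal P$ consists of the models (1) that satisfy the following for all $J$ and $t\in\{0,1\}$.

- **(A1) Boundedness.** The density of $(X,Z)$ with respect to the product reference measure is at most $L$. Also $\|\mathbf g\|^2\le Lk$ almost surely, $\|\mathbb E\,\mathbf g\mathbf g^\top\|\le L$ and $\|\mathbb E\,\tilde{\mathbf g}_t\tilde{\mathbf g}_t^\top\|\le L$.
- **(A2) Relevance.** $\sigma_k(\mathbb E[1_{T=t}\,\mathbf z\mathbf x^\top])\ge1/L$.
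- **(A3) Smoothness.** $\operatorname{dist}(\eta_tf,V_J)\le LJ^{-s}\|f\|$ for all $f\in V_J$.
- **(A4) Anti-concentration.** $\mathbb P(|U-u|\le r)\le Lr^\alpha$ for all $u$ and all $r>0$.

For $\alpha=0$, condition (A4) is vacuous. For $\alpha=1$, it says that $U$ has a bounded density. The next proposition, proved in Appendix C, explains why $d$ and $s$ represent dimension and smoothness. We write $\mathsf H^r$ for the Sobolev spaces on the $d$-dimensional torus.

**Proposition 1.** *Let $H,X,Z$ lie in the torus, with $X$, $Z$ and $(T,Y)$ independent given $H$. Suppose that:*

1. *the density of $H$ and both treatment probabilities are bounded above and away from zero;*
2. *$\eta_0$ and $\eta_1$ are $s$-Hölder;*
3. *the map $f\mapsto\mathbb E[f(X)\mid H=\cdot\,]$ is a pseudodifferential operator of order $-\beta_X<-d$ and an isomorphism $\mathsf H^{r-\beta_X}\to\mathsf H^r$ for all $r\ge0$, and likewise for $Z$.*

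*Then (A1)–(A3) hold for periodized Meyer wavelets and some $L$.*

Examples include additive noise with characteristic function $(1+|\xi|^2)^{-\beta_X/2}$, and small smooth perturbations in which the noise scale depends on $H$. The treatment probabilities need no smoothness.

### 3.3 Notation

Norms are Euclidean for vectors, $L^2$ for functions and spectral for operators. We write $\|\cdot\|_F$ for the Frobenius norm, $\sigma_k$ for the $k$-th singular value and $M^+$ for the pseudoinverse. The pairing $\langle f,g\rangle=\mathbb E[fg]$ is extended bilinearly to complex functions. Constants $c,C$ depend only on the feature bound and the parameters of $\mathcal P$. Throughout,
$$\rho=\frac{s}{2\beta+d+(2-\alpha)s}.$$

## 4 A Spectral Method

### 4.1 Moments of observable variables

**Definition 2.** For $t\in\{0,1\}$, let
$$\mu=\mathbb E\,\mathbf x,\qquad M_t=\mathbb E[1_{T=t}\,\mathbf z\mathbf x^\top],\qquad N_t=\mathbb E[1_{T=t}\,Y\,\mathbf z\mathbf x^\top].$$

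The matrix $N_t$ plays the role of the response-weighted moment in [1]. To relate it to the model, define $O:\mathbb R^k\to V_J$ by $Oa=a^\top\mathbf g$. Let $\Pi$ be the orthogonal projection onto $V_J$, and put $A_tf=\Pi(\eta_tf)$ for $f\in V_J$.

**Proposition 2.** *The map $O$ is invertible and $\|O\|,\|O^{-1}\|\le C$. With $B_t=O^{-1}A_tO$,*
$$\mu^\top a=\langle1,Oa\rangle,\qquad \|N_t-M_tB_t\|\le CJ^{-s}.$$

The proof is in Appendix C. Thus $M_1^+N_1-M_0^+N_0$ approximately represents multiplication by $U$, in an unknown basis.

### 4.2 The resolvent update

The eigenvalues of this matrix are tightly packed, and its empirical version need not be normal. We therefore estimate the Stieltjes transform
$$m(\zeta)=\mathbb E\,(U-\zeta)^{-1}.$$
This is a bilinear form of the resolvent, evaluated at the constant function, whose coordinate vector $e_1$ is known. It yields a smoothed distribution function through
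$$F_\delta(u):=\frac12+\frac1\pi\mathbb E\arctan\frac{u-U}{\delta}=\frac12-\frac1\pi\int_\delta^\infty\operatorname{Re}m(u+iy)\,dy. \tag{2}$$

### 4.3 Recovery algorithm

**Algorithm 1.** Input parameters: $J,\delta$.

1. Compute the empirical moments $\widehat\mu,\widehat M_t,\widehat N_t$.
2. Set $\widehat B=\widehat M_1^+\widehat N_1-\widehat M_0^+\widehat N_0$.
3. Set $\widehat m(\zeta)=\widehat\mu^\top(\widehat B-\zeta)^{-1}e_1$.
4. For $u\in[-1,1]$, set $\widehat F(u)=\frac12-\frac1\pi\int_\delta^\infty\operatorname{Re}\widehat m(u+iy)\,dy$.
5. Clip $\widehat F$ to $[0,1]$ and take its increasing rearrangement. Output the law $\widehat\nu$ on $[-1,1]$ with this distribution function on $[-1,1)$.

If a required inverse does not exist, the output is a point mass at zero.

The first two steps take $O(nk^2+k^3)$ operations. Each evaluation of $\widehat m$ is one linear solve. On the event used in the analysis, the resolvent has norm at most $C/y$, so quadrature to accuracy $1/n$ takes polynomial time.

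### 4.4 Sample complexity analysis

**Theorem 1.** *Let $J$ be the largest power of two with $J^{2\beta+d+(2-\alpha)s}\le n/\log^2n$. Let $\delta=C_0J^{-s}$ for a sufficiently large constant $C_0$. For all large $n$,*
$$\sup_{\mathcal P}\mathbb E\,\mathsf W_1(\widehat\nu,\nu)\le C\Big(\frac{\log^2n}{n}\Big)^{\rho}\log n.$$

The proof is in Appendix A. Informally, each entry of $\widehat B$ has noise of size at most $\tau=J^\beta/\sqrt n$. An operator-norm argument would require $\tau\sqrt k\lesssim\delta$. However, only about $k\delta^\alpha$ eigenvalues can lie in an interval of length $\delta$, and it suffices that $\tau\sqrt{k\delta^\alpha}\lesssim\delta$. Balancing this with the approximation error $J^{-s}$ gives $\rho$.

**Remark 1.** Theorem 1 implies that $\nu$ is identified within $\mathcal P$. The outcome need not distinguish latent states, and neither proxy needs to be unbiased for $H$.

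## 5 A Matching Lower Bound

### 5.1 Hiding a product of rotations

The hard models make multiplication by $U$ act as a cycle of $\Theta(\log n)$ layers, with adjacent layers linked by rotation matrices. The law of $U$ depends on whether the product around the cycle is $I$ or $-I$. The unknown channels let us randomize the links while preserving their product.

The data carry substantial information about every link. The next lemma shows that the information about the product can still decay geometrically.

**Lemma 1.** *Let $G$ be a compact metric group whose Haar probability measure $h$ satisfies $\mathsf W_2^2(\lambda,h)\le c_G\,\mathrm{KL}(\lambda\|h)$ for every law $\lambda$. Let $\mathcal K_1,\dots,\mathcal K_N$ be channels on $G$ with*
$$\mathrm{KL}(\mathcal K_l(R)\|\mathcal K_l(R'))\le\kappa\operatorname{dist}(R,R')^2.$$
*Pass $R_1,\dots,R_N$ through these channels independently. Let $P$ be the output law for independent Haar inputs, and $P_g$ the output law when these inputs are conditioned on $R_1\cdots R_N=g$. Then, for every $g\in G$,*
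$$\mathrm{KL}(P_g\|P)\le(\kappa c_G)^{N-1}\kappa\operatorname{diam}(G)^2.$$

For rotations in dimension $D$, one has $c_G=O(1/D)$. Up to logarithms, our construction has $D\approx k\delta^\alpha$ and $\kappa\approx\delta^2/\tau^2$. Contraction therefore begins where the condition behind Theorem 1 fails.

### 5.2 Sample complexity analysis

**Theorem 2.** *Suppose $\beta_X,\beta_Z>d$, $\alpha s<d$, and $L$ is a sufficiently large constant. For any features as in Section 3.2 and all large $n$,*
$$\inf_{\widehat\nu}\sup_{\mathcal P}\mathbb E\,\mathsf W_1(\widehat\nu,\nu)\ge c\,n^{-\rho}(\log n)^{-7}.$$
*This holds even if $Y$ is binary, $T$ is a fair coin independent of $(H,X,Z)$, and the law of $(X,Z)$ is known.*

**Corollary 1.** *Under the conditions of Theorem 2 with $\alpha=0$, the minimax absolute error for $\mathbb E\max(U,0)$ is $n^{-s/(2s+2\beta+d)}$ up to logarithmic factors.*

This quantity is the gain, over treating nobody, of an oracle who sees $H$. Both results are proved in Appendix B.

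### 5.3 Sample complexity comparison

In the range of Theorem 2, accuracy $\varepsilon$ has sample complexity
$$\widetilde\Theta\big(\varepsilon^{-(2-\alpha)-(2\beta+d)/s}\big).$$
A bounded density for $U$ thus saves exactly one power of $1/\varepsilon$. Unlabeled proxy pairs cannot improve the exponent, since their law is known in Theorem 2.

**Remark 2.** The same bounds hold for the law of the latent risk $\mathbb E[Y\mid H]$ from samples of $(X,Z,Y)$. For the upper bound, draw an artificial fair coin $T$ and use the outcome $TY$. For the lower bound, keep the treated arm of the construction.

## 6 Conclusions and Discussion

Response-weighted moments recover the distribution of latent effects at the optimal polynomial rate, without recovering the latent model. Several questions remain. Our bounds differ by logarithmic factors, and the tuning uses the class parameters. The lower bound does not cover $d=s=\alpha=1$ or $\min(\beta_X,\beta_Z)\le d$. It concerns the full class $\mathcal P$, so faster rates may be possible for subclasses such as additive noise or the smooth channels of Proposition 1.

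## Appendix A. Proof of Theorem 1

Put $\tau=J^\beta/\sqrt n$. The choice of $J$ and the inequality $\alpha s\le d$ give
$$\tau^2k\log^2n\le J^{-(2-\alpha)s}\le J^{-s},\qquad\tau\le J^{-s}. \tag{3}$$
We take $n$ large enough that $\delta\le1/2$. Until $C_0$ is fixed in Lemma 5, the constants $C$ do not depend on it.

The operator $A=A_1-A_0$ is self-adjoint on $V_J$, with $\|A\|\le1$. If $C_0\ge4L$, then (A3) gives
$$\|Uf-Af\|\le\tfrac\delta2\|f\|\qquad(f\in V_J). \tag{4}$$
Throughout this appendix, $\zeta=u+iy$ with $|u|\le1$ and $y\ge\delta$. Define
$$f_\zeta=(A-\zeta)^{-1}1,\qquad S_\zeta=|A-\zeta|^{-1/2},\qquad b(\zeta)^2=\mathbb E|U-\zeta|^{-2}.$$

### A.1 Perturbation lemmas

**Lemma 2.** *We have $\|f_\zeta\|\le2b(\zeta)$ and*
$$|\langle1,f_\zeta\rangle-m(\zeta)|\le\delta\,b(\zeta)^2,\qquad \tau^2\operatorname{tr}S_\zeta^2\le\frac{C\delta}{C_0\log n}.$$

*Proof.* Let $r=(U-\zeta)f_\zeta-1$. By (4), $\|r\|\le\frac\delta2\|f_\zeta\|$. Since
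$$f_\zeta-(U-\zeta)^{-1}=r/(U-\zeta)$$
and $|U-\zeta|\ge\delta$, we get $\|f_\zeta\|\le b(\zeta)+\|f_\zeta\|/2$. Taking expectations in the same identity and applying Cauchy–Schwarz proves the second claim.

Let $(\lambda_j,o_j)$ be orthonormal eigenpairs of $A$. By (4),
$$\mathbb E[o_j^2|U-\zeta|]\le|\lambda_j-\zeta|+\delta/2\le2|\lambda_j-\zeta|.$$
Jensen's inequality under the density $o_j^2$ gives $|\lambda_j-\zeta|^{-1}\le2\,\mathbb E[o_j^2/|U-\zeta|]$. By (A1) and Proposition 2,
$$\sum_jo_j^2=\mathbf g^\top(\mathbb E\,\mathbf g\mathbf g^\top)^{-1}\mathbf g\le Ck.$$
Applying (A4) on dyadic intervals around $u$ now yields
$$\operatorname{tr}S_\zeta^2\le Ck\,\mathbb E|U-\zeta|^{-1}\le Ck\,\delta^{\alpha-1}\log n.$$
The last claim follows from (3) and $C_0^{\alpha-2}\le1/C_0$. ∎

Let $\Xi_t$ be the centered empirical mean of $1_{T=t}\,\mathbf z\mathbf x^\top(YI-B_t)$, and set
$$\Xi=O(M_1^+\Xi_1-M_0^+\Xi_0)O^{-1}.$$

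**Lemma 3.** *If $\|\widehat M_t-M_t\|\le1/(2L)$ for both $t$, then $O\widehat BO^{-1}=A+\Xi+\Delta$, where*
$$\|\Delta\|\le CJ^{-s}+C\sum_t\|\widehat M_t-M_t\|\,\|\Xi_t\|.$$

*Proof.* Both $M_t$ and $\widehat M_t$ have bounded norm and $k$-th singular value at least $1/(2L)$. The formula $M^+=(M^\top M)^{-1}M^\top$ gives $\|\widehat M_t^+-M_t^+\|\le C\|\widehat M_t-M_t\|$. Moreover,
$$\widehat M_t^+\widehat N_t=B_t+\widehat M_t^+(N_t-M_tB_t)+\widehat M_t^+\Xi_t.$$
Apply Proposition 2 and replace $\widehat M_t^+$ by $M_t^+$ in the last term. ∎

### A.2 Tail inequalities

We use the matrix Bernstein inequality [19, Theorem 1.6]. Let $\Gamma_i$ be independent centered $d_1\times d_2$ matrices of norm at most $a$. Let $v$ bound both $\|\sum\mathbb E\Gamma_i\Gamma_i^\top\|$ and $\|\sum\mathbb E\Gamma_i^\top\Gamma_i\|$. Then
$$\mathbb P\Big(\Big\|\sum\Gamma_i\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).$$

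**Lemma 4.** *For deterministic complex $f,f'$ in $V_J$ and a deterministic real operator $S\succeq0$,*
$$\mathbb E|\langle f',\Xi f\rangle|^2\le C\tau^2\|f\|^2\|f'\|^2,\qquad \mathbb E\|S\Xi f\|^2+\mathbb E\|S\Xi^\top f\|^2\le C\tau^2\operatorname{tr}(S^2)\|f\|^2.$$
*Each of the following holds with probability at least $1-n^{-3}$:*
$$\|S\Xi S\|\le C\tau\|S\|\sqrt{\operatorname{tr}(S^2)\log n}+C\|S\|^2\tau^2k\log n,$$
$$\max_t\big(\|\widehat M_t-M_t\|+\|\Xi_t\|\big)\le C\tau\sqrt{k\log n}.$$

*Proof.* The bounded joint density and orthonormality give
$$\mathbb E\,|a'^\top\mathbf z|^2|a^\top\mathbf x|^2\le CJ^{2\beta}\|a\|^2\|a'\|^2.$$
The feature bound gives $\|\mathbf z\|\|\mathbf x\|\le CJ^\beta k$.

Each matrix in the lemma is a centered empirical mean of at most four terms of the form $\omega P\mathbf z\mathbf x^\top P'$. Here $\omega$ is a random scalar with $|\omega|\le1$, and $P,P'$ are deterministic and bounded. This proves the first inequality. Summing it over an eigenbasis of $S$ proves the second.

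For $S\Xi S$, we may therefore take $v=C\tau^2\|S\|^2\operatorname{tr}S^2$ and $a=C\|S\|^2J^\beta k/n\le C\|S\|^2\tau^2k$. For the remaining matrices, the same calculation gives $v,a\le C\tau^2k$. Bernstein's inequality and (3) finish the proof. ∎

**Lemma 5.** *For a large enough $C_0$, there is an event $\mathcal E$ of probability at least $1-1/n$ on which Lemma 3 applies, $\|\Delta\|\le\delta/4$, and, for every $\zeta$,*
$$(A+\Xi+\Delta-\zeta)^{-1}=S_\zeta K_\zeta S_\zeta\quad\text{with }\|K_\zeta\|\le2.$$

*Proof.* Lemmas 3 and 4 and (3) give $\|\Delta\|\le CJ^{-s}\le\delta/4$.

Apply Lemma 4 with $S=S_{\zeta_0}$ at each point $\zeta_0=u_0+i\delta$, where $u_0\in\delta\mathbb Z\cap[-1,1]$. There are at most $n$ such points. Since $\|S_{\zeta_0}\|^2\le1/\delta$, Lemma 2 and (3) give
$$\|S_{\zeta_0}\Xi S_{\zeta_0}\|\le C/\sqrt{C_0}\le1/8.$$
For any $\zeta$, a point with $|u-u_0|\le\delta$ satisfies $|\lambda-\zeta_0|\le2|\lambda-\zeta|$ for all real $\lambda$. Hence $\|S_\zeta S_{\zeta_0}^{-1}\|^2\le2$, and
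$$\|S_\zeta(\Xi+\Delta)S_\zeta\|\le1/2.$$
The operator $S_\zeta(A-\zeta)S_\zeta$ is unitary. Adding $S_\zeta(\Xi+\Delta)S_\zeta$ to it gives an operator whose inverse $K_\zeta$ has norm at most 2. ∎

### A.3 Completing the proof

Define $\epsilon\in V_J$ by $\langle\epsilon,Oa\rangle=(\widehat\mu-\mu)^\top a$. Then $\langle\epsilon,1\rangle=0$. As in Lemma 4,
$$\mathbb E|\langle\epsilon,f\rangle|^2\le C\tau^2\|f\|^2,\qquad\mathbb E\|S\epsilon\|^2\le C\tau^2\operatorname{tr}S^2.$$

Fix $\zeta$, and write $f=f_\zeta$, $S=S_\zeta$, $\Theta=\Xi+\Delta$ and $\ell=\min(1,1/y)$. On $\mathcal E$, we have $\widehat m(\zeta)=\langle1+\epsilon,(A+\Theta-\zeta)^{-1}1\rangle$. The resolvent identity gives
$$\widehat m(\zeta)-\langle1,f\rangle=\langle\epsilon,f\rangle-\langle f,\Theta f\rangle+\langle S(\Theta^\top f-\epsilon),\,K_\zeta S\Theta f\rangle. \tag{5}$$
We bound the expected absolute value of each term on $\mathcal E$.

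- Since $f=(Af-1)/\zeta$, the first term also equals $\langle\epsilon,Af\rangle/\zeta$. It contributes at most $C\tau\ell\|f\|$.
- The second contributes at most $C(\tau+\delta)\|f\|^2$.
- By Cauchy–Schwarz, the third contributes at most $C\vartheta(1+\|f\|)\|f\|$, where $\vartheta=\tau^2\operatorname{tr}S^2+\delta^2/y$.

We have $\vartheta\le C\delta\ell$. For $y\le1$ this follows from Lemma 2. For $y>1$ it follows from $\operatorname{tr}S^2\le k/y$ and (3). Also $\ell\le3b(\zeta)$, because $|U-\zeta|\le2+y$. Together with Lemma 2, these bounds give
$$\mathbb E\big[1_{\mathcal E}|\widehat m(\zeta)-m(\zeta)|\big]\le C\delta\,b(\zeta)^2.$$

Since $\int_{-1}^1b(u+iy)^2du\le\min(\pi/y,2/y^2)$, equation (2) yields
$$\mathbb E\Big[1_{\mathcal E}\int_{-1}^1|\widehat F-F_\delta|\Big]\le C\delta\log(1/\delta).$$
Let $F$ be the distribution function of $U$. Then $|F_\delta(u)-F(u)|\le\mathbb E\min(1,\delta/|u-U|)$, whose integral over $[-1,1]$ is also at most $C\delta\log(1/\delta)$.

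Clipping and increasing rearrangement are $L^1$ contractions that fix $F$. The complement of $\mathcal E$ contributes at most $2/n$. Substituting $\delta\le C(\log^2n/n)^\rho$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

### B.1 Information contraction

*Proof of Lemma 1.* Let $a_N=\sup_g\mathrm{KL}(P_g\|P)$ for the first $N$ channels. Convexity gives $a_1\le\kappa\operatorname{diam}(G)^2$.

For $N\ge2$, the conditioned inputs can be generated as follows. Draw $R_1,\dots,R_{N-1}$ independently from $h$, let $\bar R$ be their product, and put $R_N=\bar R^{-1}g$. The first $N-1$ outputs, denoted by $\mathcal D$, have the same law under $P_g$ and $P$.

Let $\lambda_{\mathcal D}$ be the conditional law of $R_N$ given $\mathcal D$. The product $\bar R$ is Haar distributed, and $R\mapsto R^{-1}g$ is a Haar-preserving bijection. Therefore
$$\mathbb E\,\mathrm{KL}(\lambda_{\mathcal D}\|h)=I(\bar R;\mathcal D)\le a_{N-1}.$$
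The chain rule, followed by joint convexity of KL along an optimal coupling, gives
$$\mathrm{KL}(P_g\|P)=\mathbb E\,\mathrm{KL}(\lambda_{\mathcal D}\mathcal K_N\|h\mathcal K_N)\le\kappa\,\mathbb E\,\mathsf W_2^2(\lambda_{\mathcal D},h)\le\kappa c_Ga_{N-1}.\qquad∎$$

We apply the lemma to $G=SO(D)^W$, with $\operatorname{dist}(R,R')^2=\sum_{v\le W}\|R_v-R'_v\|_F^2$. In the corresponding Riemannian metric, $G$ has Ricci curvature $(D-2)/4$ [18, Appendix F]. On a compact connected manifold with Ricci curvature at least $r>0$, the Bakry–Émery and Otto–Villani theorems give $\mathsf W_2^2\le(2/r)\,\mathrm{KL}$ relative to normalized volume [17]. Geodesic distance dominates our distance, so for $D\ge4$ we may take
$$c_G=16/D. \tag{6}$$

### B.2 Definitions

Choose powers of two $m,J,W$ as follows. (In this appendix $m$ is an integer.)

- Take $3\log_2n\le m<6\log_2n$.
- Let $J$ be the smallest with $J^{2\beta+d+(2-\alpha)s}\ge C_1nm^{3+2\beta/d}$, for a large constant $C_1$.
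- Take $J^{\alpha s}/2<W\le J^{\alpha s}$.

Put
$$K=J^d,\qquad K_0=K/m,\qquad D=K_0/W,\qquad w=J^{-s}/64.$$
Since $\alpha s<d$, for large $n$ the number $D$ is a power of two with $D\ge4$. Also $K\le n$.

**The effect.** Let $H=(v,p,i,\xi)$ be uniform on $[W]\times[D]\times\{0,\dots,m-1\}\times[0,1]^d$. This is a unit cube cut into $K$ subcubes, with $\xi$ the position inside a subcube. We call $v$ the window. For $\theta\in\{0,1\}$, set
$$\omega=\frac{(2i+\theta)\pi}{m},\qquad U=\frac{v-1}{8W}+w(1+\cos\omega+\xi_1).$$
Then $0\le U\le1/8$. The ranges belonging to different windows are separated by at least $5w$. Let $\nu_\theta$ be the law of $U$.

For $\theta=1$, we always have $1+\cos\omega\ge1-\cos(\pi/m)\ge2/m^2$. For $\theta=0$, the event $\{\omega=\pi,\ \xi_1\le m^{-2}\}$ has probability $m^{-3}$. On this event, $U$ is at distance at least $w/m^2$ from the support of $\nu_1$. Hence
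$$\mathsf W_1(\nu_0,\nu_1)\ge w/m^5. \tag{7}$$

**A rotated basis.** Put $c_l=\cos(l\omega)+\sin(l\omega)$. Then
$$c_lc_{l'}=\cos((l-l')\omega)+\sin((l+l')\omega).$$
The possible values of $\omega$ are equally spaced and symmetric modulo $2\pi$, so $c_0,\dots,c_{m-1}$ are orthonormal. Furthermore,
$$c_0=1,\qquad 2c_l\cos\omega=c_{l-1}+c_{l+1},\qquad c_{l+m}=(-1)^\theta c_l. \tag{8}$$

Let $(\chi_q)_{q\ge1}$ be the Haar wavelet basis of $L^2([0,1]^d)$, ordered by scale, with $\chi_1=1$. Choose $Q_{v,l}\in SO(D)$ subject to
$$Q_{v,0}=Q_{v,1}=I,\qquad Q_{v,m-1}=(-1)^\theta I.$$
This is possible because $D$ is even. The coordinates of the vectors
$$\mathbf o_{v',l,q}(H)=\sqrt{K_0}\;1_{v=v'}\,c_l\,\chi_q(\xi)\,Q_{v',l}\,e_p$$
form an orthonormal basis of $L^2(H)$. We call $l$ the layer. List these functions in lexicographic order of $(q,l,v')$ and coordinate.

The first $K_0$ functions span the functions of $(v,p)$. Replace them by a fixed Haar wavelet basis of that space, which splits first on the bits of $v$, most significant first, and then on those of $p$. Call the resulting list $(o_j)$.

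Then $o_1=1$. Each group $(q,l)$ has $K_0$ members, with sum of squares $K_0c_l^2\chi_q^2$. Since $c_l^2\le2$ and $\sum_{q\le q'}\chi_q^2\le2^dq'$, we get
$$\sum_{j\le k}o_j^2\le2^{d+2}k\qquad\text{for all }k. \tag{9}$$

**The channels.** Put $a_X=\beta_X/d$ and $a_Z=\beta_Z/d$. Given $H$, draw $X$ and $Z$ independently with densities
$$1+\gamma\sum_{j\ge2}j^{-a_X}o_j(H)\varphi_j(x),\qquad 1+\gamma\sum_{j\ge2}j^{-a_Z}o_j(H)\psi_j(z). \tag{10}$$
Since $a_X,a_Z>1$, (9) and Cauchy–Schwarz on dyadic blocks show that the series converge absolutely and uniformly. For a small constant $\gamma$, both densities lie in $[1/2,3/2]$.

Let $T$ be an independent fair coin. Given all other variables, let $Y$ be Bernoulli with mean $1/2+TU$.

**Lemma 6.** *For a sufficiently large constant $L$, all these models belong to $\mathcal P$.*

*Proof.* The coordinates of $\mathbf g$ and $2\tilde{\mathbf g}_t$ are $1,\gamma o_2,\gamma o_3,\dots$. Thus (A1) and (A2) follow from orthonormality, (9) and (10).

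For (A3) at resolution $J'$, put $k=J'^d$. It suffices to approximate $U$ uniformly, within $J'^{-s}$, by a function whose multiplication preserves $V_{J'}$.

- If $k\le W$, then $V_{J'}$ consists of the functions constant on $k$ groups of consecutive windows. On each group, $U$ varies by at most $1/(8k)$.
- If $W<k\le K$, then $V_{J'}$ has a basis whose members are each supported in one window. On a window, $U$ varies by at most $3w$.
- If $k>K$, then $V_{J'}$ consists of all functions of $(v,p,i)$ and of the dyadic cube of side $J/J'$ containing $\xi$. On each such cell, $U$ varies by at most $wJ/J'$.

Each bound is at most $J'^{-s}$.

Given $v$, the density of $U$ is at most $1/w$. An interval of length $2r$ meets the ranges of at most $16Wr+2$ windows. Since $Ww^\alpha\ge1/128$, for $r\le1$ its probability is at most
$$16r+\frac2W\min(1,2r/w)\le16r+\frac2W(2r/w)^\alpha\le Cr^\alpha.$$
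This proves (A4). ∎

### B.3 The law of the observations

For $2\le l\le m-1$, define links $R_l\in G$ by $R_{l,v}=Q_{v,l-1}Q_{v,l}^\top$. They satisfy
$$R_2\cdots R_{m-1}=(-1)^\theta I. \tag{11}$$

By (8), the only possibly nonzero blocks $\mathbb E[U\,\mathbf o_{v,l,q}\mathbf o_{v',l',q'}^\top]$ have $v=v'$ and are of three kinds.

- Within a layer, they are multiples of $I$ that do not depend on $\theta$ or $Q$.
- Between layer $0$ and layer $1$ or $m-1$, they equal $\frac w2\,1_{q=q'}I$.
- Between layers $l-1$ and $l$, for $2\le l\le m-1$, they equal $\frac w2\,1_{q=q'}R_{l,v}$ or its transpose.

The law of $(X,Z)$ is the same in all models, by orthonormality of $(o_j)$. Hence so is the law of the control arm. In the treated arm, the density of $(X,Z,Y)$ has the form
$$p_*(x,z,y)+(2y-1)\sum_{l=2}^{m-1}\Psi_l(R_l)(x,z), \tag{12}$$
where $p_*$ does not depend on $\theta$ or $Q$, and
$$\Psi_l(R)=\frac{\gamma^2w}{2}\sum_{v,q}\Big(\boldsymbol\varphi_{v,l-1,q}^\top R_v\boldsymbol\psi_{v,l,q}+\boldsymbol\varphi_{v,l,q}^\top R_v^\top\boldsymbol\psi_{v,l-1,q}\Big).$$
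Here $\boldsymbol\varphi_{v,l,q}$ collects the functions $j^{-a_X}\varphi_j$ over the indices $j$ of $\mathbf o_{v,l,q}$. The vector $\boldsymbol\psi_{v,l,q}$ is defined in the same way from $j^{-a_Z}\psi_j$.

Every index in a group $(q,l)$ with $l\ge1$ exceeds $qK_0$. Cauchy–Schwarz and the feature bound give
$$\|\Psi_l(R)\|_\infty\le CK_0^{1-\beta/d}=o(1/m). \tag{13}$$
Orthonormality of the products $\varphi_j\psi_{j'}$ and convergence of $\sum_qq^{-2\beta/d}$ give
$$\|\Psi_l(R)-\Psi_l(R')\|_2^2\le Cw^2K_0^{-2\beta/d}\operatorname{dist}(R,R')^2. \tag{14}$$

The density (12) is at least $1/16$. By (13), for large $n$ and every $R\in G$, the function
$$p_{l,R}=p_*+(m-2)(2y-1)\Psi_l(R)$$
is a probability density bounded below by $1/32$. The density (12) is the average of $p_{l,R_l}$ over $l$.

Let $\mathcal K_l(R)$ be the law of $n$ independent draws from $p_{l,R}$. The outputs of these channels suffice to simulate the original sample: for each treated individual, choose $l$ uniformly and use a fresh draw from channel $l$. Bounding KL by $\chi^2$ and using (14), we see that the channels satisfy the hypothesis of Lemma 1 with
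$$\kappa=Cnm^2w^2K_0^{-2\beta/d}\le Cnm^{2+2\beta/d}J^{-2s-2\beta}.$$

### B.4 Completing the proof

Under either value of $\theta$, draw the matrices $Q_{v,l}$ with $2\le l\le m-2$ independently from Haar measure. The links are then Haar distributed, conditioned on (11).

Since $D\ge J^{d-\alpha s}/m$, equation (6) and the choice of $J$ give $\kappa c_G\le C/C_1\le1/2$. Also $\operatorname{diam}(G)^2\le4DW$, so $\kappa\operatorname{diam}(G)^2\le K^2\le n^2$. Lemma 1, with $N=m-2$, yields
$$\mathrm{KL}(P_{\pm I}\|P)\le2^{-(m-3)}n^2\le8/n.$$
By Pinsker's inequality and data processing, the two mixture laws of the original sample are at total variation distance $o(1)$.

The target equals $\nu_\theta$ throughout the support of prior $\theta$. Le Cam's two-point argument and (7) therefore bound the minimax risk below by $cw/m^5$. Finally,
$$w\ge c\,(nm^{3+2\beta/d})^{-\rho},\qquad\rho\,(3+2\beta/d)\le2.$$
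This proves Theorem 2. ∎

*Proof of Corollary 1.* The upper bound follows from Theorem 1, because $u\mapsto\max(u,0)$ is 1-Lipschitz.

For the lower bound, $\alpha=0$ gives $W=1$. Use the same construction with $U=w\cos\omega$. Condition (A4) is vacuous, and the proofs of (A1)–(A3) and of indistinguishability are unchanged. As $4$ divides $m$, summing the trigonometric series gives
$$\mathbb E_{\theta=0}|\cos\omega|=\frac2m\cot\frac\pi m,\qquad\mathbb E_{\theta=1}|\cos\omega|=\frac{2}{m\sin(\pi/m)}.$$
In both cases $\mathbb E\cos\omega=0$. The two values of $\mathbb E\max(U,0)$ thus differ by $\frac wm\tan\frac{\pi}{2m}\ge w/m^2$, which replaces (7). ∎

## Appendix C. Moments and Examples

### C.1 Proof of Proposition 2

Let $\widetilde O_ta=a^\top\tilde{\mathbf g}_t$. By (1),
$$M_t=\widetilde O_t^*O,\qquad N_t=\widetilde O_t^*\eta_tO.$$
Condition (A1) gives $\|O\|,\|\widetilde O_t\|\le\sqrt L$. Then (A2) gives $\|Oa\|\ge L^{-3/2}\|a\|$. Finally,
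$$N_t-M_tB_t=\widetilde O_t^*(I-\Pi)\eta_tO,$$
which has norm at most $L^2J^{-s}$ by (A3). The identity for $\mu$ is the tower property. ∎

### C.2 Proof of Proposition 1

The norms of $L^2(H)$ and Lebesgue $L^2$ are equivalent. Write $g_j$ for the coordinates of $\mathbf g$. The wavelet characterization of Sobolev spaces [20] and the assumed isomorphisms give
$$\Big\|\sum_ja_jg_j\Big\|_{\mathsf H^r}^2\asymp\sum_jj^{2r/d}a_j^2\qquad(r\ge0), \tag{15}$$
and every element of $\mathsf H^r$ has such an expansion. The same holds for the conditional means of the features of $Z$.

*Condition (A1).* Operators of order less than $-d$ have bounded kernels, so the joint density is bounded. The two second-moment bounds follow from (15) with $r=0$. The inequality $\|f\|_\infty^2\le C\|f\|_2\|f\|_{\mathsf H^d}$ and (15) give $|a^\top\mathbf g|^2\le Ck\|a\|^2$.

*Condition (A2).* Let $f=a^\top\mathbf g$. By (15), $\|f\|_{\mathsf H^1}\le CJ\|f\|$. Truncate its expansion in the $Z$ system after $Lk$ terms. This gives $\tilde f=\mathbb E[\tilde a^\top\mathbf z\mid H]$ with $\|\tilde a\|\le C\|f\|$ and $\|f-\tilde f\|\le CL^{-1/d}\|f\|$, where $C$ does not depend on $L$. For large $L$,
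$$\tilde a^\top M_ta=\mathbb E[\mathbb P(T=t\mid H)\tilde ff]\ge c\|f\|^2.$$

*Condition (A3).* An $s$-Hölder function is within $CJ^{-s}$ of a function with Lipschitz norm $CJ^{1-s}$. It therefore suffices to prove the bound $C\|\eta\|_{\rm Lip}/J$ for Lipschitz $\eta$.

Let $\Lambda$ be the Fourier multiplier $(1+|\xi|^2)^{\beta_X/2}$. Write the channel as $R\Lambda^{-1}$, with $R$ of order zero and invertible on $L^2$. Let $P_J$ be the projection onto the first $J^d$ wavelets, and put $S=\Lambda^{-1}P_J\Lambda$. Each $f\in V_J$ equals $Rf_0$, with $Sf_0=f_0$ and $\|f_0\|\le C\|f\|$. Then
$$\eta f=RS(\eta f_0)+R[\eta,S]f_0+[\eta,R]f_0.$$
The first term lies in $V_J$.

For the second term, $P_J$ is the identity on frequencies $|\xi|_\infty\le J/3$ and vanishes beyond $2J/3$. The operator $S$ is therefore unchanged if we rescale $\Lambda$ and alter its symbol outside this band. Choose a uniformly smooth, uniformly positive function of $\xi/J$ that equals one outside a bounded set. Now $S$ is a product of three bounded operators. Apart from identity terms, each has a kernel bounded by $CJ^d(1+J|h-h'|)^{-d-2}$. Schur's test gives $\|[\eta,S]\|\le C\|\eta\|_{\rm Lip}/J$.

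For the third term, we use the theorem of Coifman and Meyer [21]: the commutator of $\eta$ with a pseudodifferential operator of order one has $L^2$ operator norm at most $C\|\eta\|_{\rm Lip}$. Since $\partial[\eta,R]=(\partial\eta)R+[\eta,\partial R]$, the third term has $\mathsf H^1$ norm at most $C\|\eta\|_{\rm Lip}\|f\|$. By (15), its distance from $V_J$ is at most $C\|\eta\|_{\rm Lip}\|f\|/J$. ∎
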